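\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\allowdisplaybreaks

\title{A Martingale Proof of Sure Screening\\ for Heavy Tailed Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal screening is a common first step in high dimensional regression. Yousuf \cite{Y} showed that Sure Independence Screening (SIS) retains all relevant predictors when the covariates and errors are serially dependent and have only finitely many moments. His proof quotes a Nagaev inequality for dependent sums, which is itself derived from the independent case by blocking at many scales. This paper gives a short proof that uses neither of these inequalities. We stop a single martingale once, and bound its quadratic variation by a product of two factors, one for each series. No truncation, blocks or case distinctions are needed. The argument covers the critical decay rates without a logarithmic loss, and improves the exponents under strong dependence. It also corrects the way sparsity enters the original bound, and an example shows that a correction is needed.
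\end{abstract}

\section{Introduction}

In macroeconomics, finance and neuroscience, a response is often recorded over time together with far more candidate predictors than there are time points. The basic model for such data is
\begin{equation}
Y_t=\bm x_t\bm\beta+\epsilon_t,\qquad t=1,\ldots,n,
\end{equation}
where $\bm x_t=(X_{t1},\ldots,X_{tp_n})$ and few entries of $\bm\beta$ are nonzero. The SIS procedure of Fan and Lv \cite{FL} discards the predictors whose marginal regression coefficients are small. Its original theory assumed independent observations with light tails. Theorem 1 of Yousuf \cite{Y} removes both assumptions, using the functional dependence measure of Wu \cite{W}. That theorem is our subject. Its proof is also the template for the later results of \cite{Y}.

The difficulty in the theorem is a tail bound for sample covariances, which \cite{Y} takes from the Nagaev inequality of Wu and Wu \cite[Theorem 2]{WW}. The method behind that inequality goes back to Liu, Xiao and Wu \cite{LXW}. One writes the sum as a series of finitely dependent layers and cuts each layer into odd and even blocks. One then estimates the moments of the blocks, applies the Fuk--Nagaev inequality for independent variables \cite{FN}, and divides the threshold among the layers. The outcome depends on whether the dependence decays faster or slower than a critical rate. At the critical rate all dyadic scales contribute equally and the method loses a logarithmic factor, although no such factor appears in \cite{Y}. The recent versions of Jirak \cite[Lemma A.1]{J} and Jirak and Wu \cite[Lemma 8.2]{JW} also rest on blocking.

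Here we replace this whole chain by a direct argument. The sample covariance is treated as one martingale. Its tail is controlled by one moment of the excess of its quadratic variation over a level of order $n$, and we bound that moment by the triangle inequality. The only results quoted are the classical martingale inequalities of Burkholder, Doob and Ville. The statistical part also becomes shorter: one identity for the marginal residual replaces the three term expansion of a ratio and the union bound over the terms of $\bm x_t\bm\beta$ used in \cite{Y}.

Section \ref{s2} fixes notation and states the classical tools. Section \ref{s3} states the screening theorem and compares it with the version printed in \cite{Y}. Section \ref{s4} presents the tail bound, and Section \ref{s5} contains closing remarks. All proofs are in the appendix.

\section{Preliminaries}\label{s2}

Let $\xi_t,\xi_t^*$, $t\in\mathbb Z$, be iid random elements. A process is \emph{causal} if $U_t=g(\ldots,\xi_{t-1},\xi_t)$ for a measurable $g$. For a function $F$ of the sequence $(\xi_t)$, let $F^{(k)}$ be its value after $\xi_k$ is replaced by $\xi_k^*$, and put $\partial_kF=F-F^{(k)}$. The functional dependence measure \cite{W} and the dependence adjusted norm \cite{WW} are
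\[
\delta_r(U_i)=\|\partial_0U_i\|_r=\|\partial_{t-i}U_t\|_r,\qquad
\|U\|_{r,\alpha}=\sup_{m\ge0}\,(m+1)^{\alpha}\sum_{i\ge m}\delta_r(U_i).
\]
Write $E_k=E(\,\cdot\mid\xi_k,\xi_{k+1},\ldots)$. By independence,
\begin{equation}\label{swap}
E_kF^{(k)}=E_{k+1}F^{(k)}=E_{k+1}F,
\end{equation}
so $E_k\partial_kF=E_kF-E_{k+1}F$. If $F\in L^r$, $r\ge1$, is a function of $(\xi_s)_{s\le t}$, martingale convergence therefore gives
\begin{equation}\label{expand}
F-EF=\sum_{k\le t}E_k\partial_kF\qquad\text{a.s. and in }L^r.
\end{equation}
The terms are martingale differences as $k$ decreases from $t$. The same projections are used in \cite{LXW}.

We use three classical inequalities, in which $u>1$.
\begin{itemize}
\item Burkholder \cite{B}: an a.s. convergent series of martingale differences satisfies $E|\sum_kD_k|^{2u}\le C_uE(\sum_kD_k^2)^u$.
\item Doob: $\|\sup_k|E(F\mid\mathcal F_k)|\,\|_u\le\frac{u}{u-1}\|F\|_u$ for any filtration $(\mathcal F_k)$.
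\item Ville: a nonnegative supermartingale started at $1$ ever exceeds $y>0$ with probability at most $1/y$.
\end{itemize}
The letters $C,c$ denote positive constants that do not depend on $n$ and may vary from line to line.

\section{SIS under Dependence and Heavy Tails}\label{s3}

The sample and population marginal coefficients are
\[
\hat\rho_j=\frac{\sum_{t=1}^nX_{tj}Y_t}{\sum_{t=1}^nX_{tj}^2},\qquad
\rho_j=\frac{E(X_{tj}Y_t)}{E(X_{tj}^2)},
\]
with $0/0=0$. SIS selects $\hat{\mathcal M}_{\gamma_n}=\{j:|\hat\rho_j|\ge\gamma_n\}$. Let $\mathcal M_*=\{j:\beta_j\ne0\}$, $s_n=|\mathcal M_*|\ge1$ and $\Sigma=\mathrm{cov}(\bm x_t)$. We work in the setting of \cite[Section 3]{Y}.

\medskip\noindent\textbf{Condition A}: $|\rho_j|\ge c_1n^{-\kappa}$ for $j\in\mathcal M_*$, where $0\le\kappa<1/2$.

\medskip\noindent\textbf{Condition B}: $\epsilon_t$, $X_{tj}$ and $X_{tj}\epsilon_t$ have mean zero, $\mathrm{Var}(Y_t)=O(1)$, and $\min_jE(X_{tj}^2)\ge\sigma^2$ for a constant $\sigma>0$.

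\medskip\noindent\textbf{Condition C}: $\bm x_t$ and $\epsilon_t$ are causal. For some $\alpha_x,\alpha_\epsilon>0$, $r>4$ and $q>2$ with $\tau=qr/(q+r)>2$, the norms $K_{x,r}=\max_j\|X_{\cdot j}\|_{r,\alpha_x}$ and $K_{\epsilon,q}=\|\epsilon\|_{q,\alpha_\epsilon}$ are finite.

\medskip
Three points left implicit in the statement in \cite{Y} are written out here. First, the innovations of the covariates and errors together form one iid sequence $\xi_t$; the proof there uses this to compute the dependence measure of $X_{tj}\epsilon_t$. Second, that proof uses the lower bound on $E(X_{tj}^2)$ to control the denominator of $\hat\rho_j$. Third, $\kappa\ge0$ is forced because the $\rho_j$ are bounded.

With $\alpha=\min(\alpha_x,\alpha_\epsilon)$, the exponents of \cite{Y} are
\begin{equation}\label{old}
\omega=\max(1,\ r/4-r\alpha_x/2),\qquad \iota=\max(1,\ \tau/2-\tau\alpha).
\end{equation}
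We allow any fixed $\omega,\iota$ such that
\begin{equation}\label{new}
\omega,\iota\ge1,\qquad \omega>r/4-r\alpha_x,\qquad \iota>\tau/2-\min(r\alpha_x,q\alpha_\epsilon).
\end{equation}
Since $\tau<\min(q,r)$, the values (\ref{old}) always qualify. Put $L_n=\max(1,|\bm\beta|_1)$ and
\begin{equation}\label{star}
\vartheta_n^*=\frac{n^{\omega}L_n^{r/2}K_{x,r}^r}{n^{r/2-r\kappa/2}}
+\frac{n^{\iota}K_{x,r}^{\tau}K_{\epsilon,q}^{\tau}}{n^{\tau-\tau\kappa}}
+\exp\Big(-\frac{cn^{1-2\kappa}}{L_n^2K_{x,r}^4}\Big)
+\exp\Big(-\frac{cn^{1-2\kappa}}{K_{x,r}^2K_{\epsilon,q}^2}\Big).
\end{equation}

\begin{thm}\label{main}
Under Conditions A, B and C, each of the following holds for a suitable constant $c>0$ in (\ref{star}).
\begin{enumerate}[(i)]
\item For every $c_2>0$,
\[P\Big(\max_{j\le p_n}|\hat\rho_j-\rho_j|>c_2n^{-\kappa}\Big)=O(p_n\vartheta_n^*).\]
\item If $\gamma_n=c_3n^{-\kappa}$ with $0<c_3\le c_1/2$, then
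\[P\big(\mathcal M_*\subset\hat{\mathcal M}_{\gamma_n}\big)\ge1-O(s_n\vartheta_n^*).\]
\item For the same $\gamma_n$,
\[P\big(|\hat{\mathcal M}_{\gamma_n}|\le Cn^{2\kappa}\lambda_{\max}(\Sigma)\big)\ge1-O(p_n\vartheta_n^*).\]
\end{enumerate}
\end{thm}

In \cite{Y} these conclusions are printed with the exponents (\ref{old}) and with
\[
\vartheta_n=\frac{s_nn^{\omega}K_{x,r}^r}{(n/s_n)^{r/2-r\kappa/2}}
+\frac{n^{\iota}K_{x,r}^{\tau}K_{\epsilon,q}^{\tau}}{n^{\tau-\tau\kappa}}
+\exp\Big(-\frac{n^{1-2\kappa}}{s_n^2K_{x,r}^4}\Big)
+\exp\Big(-\frac{n^{1-2\kappa}}{K_{x,r}^2K_{\epsilon,q}^2}\Big)
\]
in place of $\vartheta_n^*$. The proof there treats the $\beta_j$ as bounded and suppresses the constants in the exponentials. It applies the Nagaev inequality $s_n$ times at a threshold of order $n^{1-\kappa}/s_n$. This produces the factor $s_n^{1+r/2}$ in the first term, not the printed $s_n^{1+r/2-r\kappa/2}$.

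For bounded coefficients we have $L_n=O(s_n)$, so our factor is at most of order $s_n^{r/2}$. Theorem \ref{main} is therefore at least as strong as what the original argument establishes. The printed bound itself can fail when $r\kappa>4$, as Section \ref{example} shows. We recover it in the following cases.

\begin{cor}\label{printed}
Assume Conditions A, B and C, and take $\omega,\iota$ from (\ref{old}).
\begin{enumerate}[(i)]
\item If $\max_j|\beta_j|=O(1)$ and $r\kappa\le2$, then Theorem \ref{main} holds with $\vartheta_n$, up to a constant factor inside its two exponentials.
\item Suppose $K_{x,r},K_{\epsilon,q}=O(1)$ and $|\bm\beta|_1=O(s_n^\chi)$, where $0\le\chi<1$ and $\chi\le1-\kappa+2/r$. Then Theorem \ref{main} holds with $\vartheta_n$ exactly as printed.
\end{enumerate}
\end{cor}

The value $\chi=1/2$ is always allowed, so the condition on $\bm\beta$ in (ii) holds whenever $|\bm\beta|_2=O(1)$. Since $\bm\beta^T\Sigma\bm\beta\le\mathrm{Var}(Y_t)$, this is automatic if the covariance matrix of the relevant predictors has its eigenvalues bounded away from zero.

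The range (\ref{new}) also enlarges the admissible dimension. Suppose $q=r$ and that $L_n,K_{x,r},K_{\epsilon,q}$ are bounded. Then $p_n=o(n^{r/2-r\kappa/2-1})$ is allowed as soon as $\alpha>1/4-1/r$. The exponents (\ref{old}) require $\alpha\ge1/2-2/r$, which is twice this threshold.

\section{A Tail Bound for Sample Covariances}\label{s4}

We need two lemmas. The first reduces the tail of a martingale to the excess of its variation over a fixed level.

\begin{lem}\label{stop}
Let $u>1$, and let $M=\sum_{k\ge1}D_k$ be a series of martingale differences for a filtration $(\mathcal F_k)_{k\ge0}$, convergent in $L^{2u}$. Put $T=\sum_k\{D_k^2+E(D_k^2\mid\mathcal F_{k-1})\}$. For all $x,z>0$,
\[
P(|M|>3x)\le3e^{-x^2/(2z)}+C_u\,x^{-2u}E(T-z)_+^u .
\]
\end{lem}

Its proof combines the exponential supermartingale of Bercu and Touati \cite[Lemma B.1]{BT} with a stopping argument in the manner of Burkholder \cite{B}. For related martingale inequalities of Fuk--Nagaev type, see \cite{H,F}. The second lemma bounds an excess of the same kind for locally dependent variables.

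\begin{lem}\label{local}
Let $u>1$ and let $i\ge0$ be an integer. For $1\le t\le n$, let $Z_t\ge0$ be a function of $\xi_{t-i},\ldots,\xi_t$ with $\|Z_t\|_u\le1$. Then
\[
E\Big(\frac1n\sum_{t=1}^nZ_t-2^u\Big)_+^u\le2^u\min\Big(1,\frac{2i+1}{n}\Big)^{u-1}.
\]
\end{lem}

The proof adapts Rosenthal's argument for nonnegative summands \cite{R}. We remove a whole neighbourhood instead of one term, as in Stein's method for local dependence \cite{CS}. The two lemmas give the bound from which Theorem \ref{main} follows.

\begin{thm}\label{cov}
Let $U_t,V_t$ be centered causal processes, and let $q,r>2$ satisfy $\tau=qr/(q+r)>2$. Suppose $\|U\|_{r,\alpha_U}$ and $\|V\|_{q,\alpha_V}$ are finite, with product at most $K>0$. If
\[0<\theta\le\tau/2-1\qquad\text{and}\qquad\theta<\min(r\alpha_U,q\alpha_V),\]
then for all $n\ge1$ and $x>0$,
\[
P\Big(\Big|\sum_{t=1}^n\{U_tV_t-E(U_tV_t)\}\Big|>x\Big)
\le\frac{Cn^{\tau/2-\theta}K^\tau}{x^\tau}+3\exp\Big(-\frac{cx^2}{nK^2}\Big).
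\]
The constants depend only on $q,r,\alpha_U,\alpha_V$ and $\theta$.
\end{thm}

\section{Discussion}\label{s5}

Two choices account for the simplification. First, we add up the lags inside the quadratic variation, before taking any probability. The triangle inequality then does the work of the blocks and of the division of the threshold.

Second, we keep the two series separate. Treating $U_tV_t$ as a single process in $L^\tau$ leads to the constraint $\theta\le\tau\min(\alpha_U,\alpha_V)$, whereas we need only $\theta<\min(r\alpha_U,q\alpha_V)$. The value required in \cite{Y} satisfies this strict inequality, so the critical rates need no special treatment.

We have not revisited the results of \cite{Y} on light tails, generalized least squares screening or the adaptive Lasso. We also do not claim that the range (\ref{new}) is optimal.

\section{Appendix}
\subsection{Proofs of Results}

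The first proof uses Theorem \ref{cov}, which is proved last, from the two lemmas.

\begin{proof}[Proof of Theorem \ref{main}]
The bound increases with $\omega$ and $\iota$, so we may assume $\omega<r/4$ and $\iota<\tau/2$. Fix $j$ and let $W_t=\bm x_t\bm\beta-\rho_jX_{tj}$. Condition B gives $E(W_t)=E(X_{tj}W_t)=0$ and $|\rho_j|\le\|Y_t\|_2/\sigma\le C$. By the triangle inequality, $\|W\|_{r,\alpha_x}\le CL_nK_{x,r}$. Whenever the denominator is positive,
\[
\hat\rho_j-\rho_j=\frac{\sum_tX_{tj}W_t+\sum_tX_{tj}\epsilon_t}{\sum_tX_{tj}^2}.
\]
Let $x=\min(1,c_2)\sigma^2n^{1-\kappa}/4$. Suppose that the three sums
\[
\sum_t\{X_{tj}^2-E(X_{tj}^2)\},\qquad\sum_tX_{tj}W_t,\qquad\sum_tX_{tj}\epsilon_t
\]
are at most $x$ in absolute value. Then the denominator is at least $n\sigma^2/2$, and $|\hat\rho_j-\rho_j|\le c_2n^{-\kappa}$. Apply Theorem \ref{cov} to the first two sums with both moment orders equal to $r$ and $\theta=r/4-\omega$. Apply it to the third with orders $r,q$ and $\theta=\tau/2-\iota$. Both choices are allowed by (\ref{new}). Uniformly in $j$, we get
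\begin{equation}\label{one}
P(|\hat\rho_j-\rho_j|>c_2n^{-\kappa})\le C\vartheta_n^*.
\end{equation}

The remaining steps are the standard ones of \cite{LPZZ,Y}. Summing (\ref{one}) over all $j$ gives (i). Summing it over $\mathcal M_*$ with $c_2=c_1/2$ and using Condition A gives (ii). For (iii), note that $E(X_{tj}Y_t)=(\Sigma\bm\beta)_j$, so
\[
\sum_j\rho_j^2\le\sigma^{-4}\bm\beta^T\Sigma^2\bm\beta\le\sigma^{-4}\lambda_{\max}(\Sigma)\mathrm{Var}(Y_t).
\]
Outside the event in (i) with $c_2=c_3/2$, every selected $j$ has $|\rho_j|\ge\gamma_n/2$. There are at most $4\gamma_n^{-2}\sum_j\rho_j^2\le Cn^{2\kappa}\lambda_{\max}(\Sigma)$ such indices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{printed}]
In both cases $L_n=O(s_n)$ and $L_n^{r/2}=O(s_n^{1+r/2-r\kappa/2})$. This proves (i) and deals with the polynomial terms in (ii).

For the exponential terms in (ii), put $y_1=n^{1-2\kappa}/(L_n^2K_{x,r}^4)$ and $y_2=n^{1-2\kappa}/(K_{x,r}^2K_{\epsilon,q}^2)$, so that
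\[
\vartheta_n^*=n^{\omega-r/4}y_1^{-r/4}+n^{\iota-\tau/2}y_2^{-\tau/2}+e^{-cy_1}+e^{-cy_2}.
\]
Since $y_2$ grows at least like $n^{1-2\kappa}$, the fourth term is at most a constant times the second. When $L_n^2\le cs_n^2$, the third term is at most the third term of $\vartheta_n$. Along the remaining $n$, both $s_n$ and $L_n$ are bounded because $\chi<1$. There $y_1$ grows at least like $n^{1-2\kappa}$, so the third term is at most a constant times the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stop}]
We may assume $x^2\ge2z$, as otherwise the bound exceeds $1$. Let $M_m,T_m$ be the partial sums of $M,T$, and let $\nu=\inf\{m:T_m>z\}\le\infty$. Split $M=M'+M''+M'''$ into the sums over $k<\nu$, $k=\nu$ and $k>\nu$.

From $\cosh y\le e^{y^2/2}$ we get $e^{y-y^2/2}\le2-e^{-y-y^2/2}\le1+y+y^2/2$. Taking $y=\lambda D_m$ and conditioning on $\mathcal F_{m-1}$ shows that $\exp(\lambda M_m-\lambda^2T_m/2)$ is a supermartingale for every real $\lambda$. If $|M'|>x$, then $|M_m|>x$ and $T_m\le z$ for some finite $m$. Ville's inequality with $\lambda=\pm x/z$ gives $P(|M'|>x)\le2e^{-x^2/(2z)}$.

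If $|M''|>x$, then $T>x^2$, and hence $T-z>x^2/2$.

Finally, $M'''=\sum_k1\{T_{k-1}>z\}D_k$ is a series of martingale differences whose squares add up to at most $(T-z)_+$. Burkholder's inequality gives $E|M'''|^{2u}\le C_uE(T-z)_+^u$. Markov's inequality, applied to $(T-z)_+^u$ and to $|M'''|^{2u}$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Let $\bar Z=n^{-1}\sum_tZ_t$ and $\mu=\min(1,(2i+1)/n)$. Define
\[
G=(\bar Z-2^u)_+,\qquad R_t=\frac1n\sum_{1\le s\le n,\ |s-t|\le i}Z_s,\qquad G_t=(\bar Z-R_t-2^u)_+ .
\]
Then $\|R_t\|_u\le\mu$ and $G_t\le G\le R_t+G_t$. Also $G_t$ is independent of $Z_t$, since it involves none of $\xi_{t-i},\ldots,\xi_t$. By H\"older's inequality,
\[
E(Z_tG^{u-1})\le2^u\{E(Z_tR_t^{u-1})+E(Z_t)E(G_t^{u-1})\}\le2^u\mu^{u-1}+2^uE(G^{u-1}).
\]
Average over $t$ and use the identity $G^u=(\bar Z-2^u)G^{u-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cov}]
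If either norm is zero, the corresponding process vanishes by (\ref{expand}). So by scaling we may take both norms, and $K$, equal to $1$. Put
\[
u=\tau/2,\qquad v=r/u,\qquad w=q/u,\qquad\text{so that}\quad 1/v+1/w=1/2.
\]
Let $S=\sum_{t=1}^nU_tV_t\in L^{2u}$. By (\ref{expand}), $S-ES=\sum_{k\le n}D_k$ with $D_k=E_k\partial_kS$. The variation of this martingale is $T=\sum_{k\le n}(D_k^2+E_{k+1}D_k^2)$. By Lemma \ref{stop} with $z=C_0n$, it suffices to find a constant $C_0$ such that
\begin{equation}\label{goal}
E(T-C_0n)_+^u\le Cn^{u-\theta}.
\end{equation}

\emph{Step 1: local envelopes.} For $i\ge0$ define
\[
a_{ti}=\max_{t-i\le k\le t+1}\big(E_k|\partial_{t-i}U_t|^v\big)^{1/v},\qquad A_t=\sum_{i\ge0}a_{ti}.
\]
Each $a_{ti}$ is a function of $\xi_{t-i},\ldots,\xi_t$. Doob's inequality in $L^u$ gives $\|a_{ti}\|_r\le C_1\delta_r(U_i)$ for a constant $C_1$. By (\ref{expand}), $U_t=\sum_{i\ge0}E_{t-i}\partial_{t-i}U_t$. The conditional Minkowski and Jensen inequalities then give, for all $k\le t+1$,
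\begin{equation}\label{env}
(E_k|U_t|^v)^{1/v}\le\sum_{i\ge0}\big(E_{\max(k,t-i)}|\partial_{t-i}U_t|^v\big)^{1/v}\le A_t.
\end{equation}
Define $b_{ti}$ and $B_t$ from $V$ in the same way, with $(w,q)$ in place of $(v,r)$.

\emph{Step 2: factoring the variation.} Set $g_{ti}=a_{ti}B_t+A_tb_{ti}$ for $1\le t\le n$, and $g_{ti}=0$ for other $t$. We have
\[
\partial_k(U_tV_t)=(\partial_kU_t)V_t+U_t^{(k)}\partial_kV_t,
\]
which vanishes for $k>t$. Let $1\le t\le n$, $k\le t$ and $l\in\{k,k+1\}$. By (\ref{swap}) and (\ref{env}), $E_l|U_t^{(k)}|^v=E_{k+1}|U_t|^v\le A_t^v$. The conditional H\"older inequality now yields
\[
\big(E_l|\partial_k(U_tV_t)|^2\big)^{1/2}\le g_{t,t-k}.
\]
Hence, by the Jensen and Minkowski inequalities,
\[
D_k^2+E_{k+1}D_k^2\le E_k(\partial_kS)^2+E_{k+1}(\partial_kS)^2\le2\Big(\sum_{i\ge0}g_{k+i,i}\Big)^2.
\]
Write $[f]_v=(n^{-1}\sum_{t=1}^n|f_t|^v)^{1/v}$, and put $N_U=\sum_i[a_{\cdot i}]_v$ and $N_V=\sum_i[b_{\cdot i}]_w$. Note that $[A]_v\le N_U$ and $[B]_w\le N_V$. Minkowski's inequality in $k$ and H\"older's inequality in $t$ give
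\[
\Big(\frac{T}{2n}\Big)^{1/2}\le\sum_i[g_{\cdot i}]_2\le\sum_i\big([a_{\cdot i}]_v[B]_w+[A]_v[b_{\cdot i}]_w\big)\le2N_UN_V.
\]
By Young's inequality,
\begin{equation}\label{factor}
T\le8nN_U^2N_V^2\le8n(N_U^v+N_V^w).
\end{equation}

\emph{Step 3: the size of each factor.} Write $\delta_i=\delta_r(U_i)$ and $\gamma=\theta/r$, so that $0<\gamma<\min(1,\alpha_U)$. Lags with $\delta_i=0$ contribute nothing. For the others, apply Lemma \ref{local} to $Z_t=\{a_{ti}/(C_1\delta_i)\}^v$, and let $H_i=(\bar Z-2^u)_+^{1/v}$. Since $uv=r$ and $\theta\le u-1$, we obtain
\[
[a_{\cdot i}]_v\le C\delta_i(1+H_i),\qquad\|H_i\|_r\le C\Big(\frac{i+1}{n}\Big)^{\gamma}.
\]
As $\sum_i\delta_i\le1$, it follows that $N_U\le C(1+H_U)$, where $H_U=\sum_i\delta_iH_i$. Using $(i+1)^\gamma\le\sum_{m=0}^i(m+1)^{\gamma-1}$,
\[
\|H_U\|_r\le Cn^{-\gamma}\sum_{i\ge0}(i+1)^\gamma\delta_i
\le Cn^{-\gamma}\sum_{m\ge0}(m+1)^{\gamma-1-\alpha_U}\le Cn^{-\gamma}.
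\]
Thus $E(H_U^r)\le Cn^{-\theta}$. In the same way, $N_V\le C(1+H_V)$ with $E(H_V^q)\le Cn^{-\theta}$. By (\ref{factor}) there is a constant $C_0$ with $T\le C_0n(1+H_U^v+H_V^w)$. Therefore
\[
E(T-C_0n)_+^u\le Cn^u\{E(H_U^r)+E(H_V^q)\}\le Cn^{u-\theta},
\]
which is (\ref{goal}).
\end{proof}

\subsection{The Power of the Sparsity Level}\label{example}

This example is not needed for the proofs above. It shows that part (i) of Theorem \ref{main} can fail with $\vartheta_n$ in place of $\vartheta_n^*$, even for independent observations and $|\beta_j|=1$.

Take $q=r$ and $0<\kappa<1/2$ with $r\kappa>4$, so that $r>8$. Let $p_n=s_n=s$ be odd with $s\sim\log n$, and let $h=(n^{1-\kappa}/s)^{1/2}$. Let $\zeta_t$ and $\epsilon_t$ be symmetric random signs. Let $J_t$ take each of the values $\pm h$ with probability $h^{-r}/2$, and be $0$ otherwise. All these variables are independent. Set
\[
\beta_j=(-1)^{j+1},\qquad X_{tj}=\zeta_t+\beta_jJ_t,\qquad\text{so that}\quad Y_t=\zeta_t+sJ_t+\epsilon_t.
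\]
Since $s^2E(J_t^2)=s^2h^{2-r}=o(1/n)$, we have $\rho_j=1+o(1/n)$ and $\mathrm{Var}(Y_t)\to2$. Conditions A, B and C hold with $\alpha_x=\alpha_\epsilon=1$, $K_{x,r}\le4$ and $K_{\epsilon,q}\le2$, and so do the conditions as worded in \cite{Y}. Here $\omega=\iota=1$.

With probability $(1+o(1))nh^{-r}$, exactly one of $J_1,\ldots,J_n$ is nonzero. On this event $\sum_tX_{t1}^2=(1+o(1))n$, and
\[
\sum_tX_{t1}(Y_t-X_{t1})\ge(s-1)(h^2-h)+\sum_tX_{t1}\epsilon_t.
\]
The first term on the right is $(1+o(1))n^{1-\kappa}$. Given the covariates, the second is nonnegative with probability at least $1/2$, by symmetry. So for large $n$,
\[
P(|\hat\rho_1-\rho_1|>n^{-\kappa}/2)\ge nh^{-r}/3.
\]
On the other hand, $p_n\vartheta_n=O(s^{2-r\kappa/2}nh^{-r})=o(nh^{-r})$, so the printed bound fails. In this example $\vartheta_n^*$ has order $nh^{-r}$, so (\ref{one}) is attained up to a constant.

\end{document}
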